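# Sharp Worst-Case Rates for Decentralized Bayesian Learning over Countable Parameter Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lalitha et al. study agents on a graph who alternate Bayesian updates with log-linear averaging. On a finite parameter set, wrong parameters are rejected at an exponential rate given by the agents' Kullback–Leibler divergences, weighted by their eigenvector centralities $v_j$. We determine how much of this rate survives on a countable set, for bounded likelihoods and independent data. The worst case depends on the prior $\pi$ only through its index $a=\inf\{s>0:\sum_\theta\pi(\theta)^s<\infty\}$.

In the realizable case, agent $j$'s divergence must be replaced by the Rényi divergence of order $1-av_j$. The resulting rate is always guaranteed, and for every prior, network and law of the likelihood ratios there is a model in which it is exact. We then bound every procedure, centralized or not, that satisfies the calibration inequality of a Bayes posterior. Its worst-case rate is at most the sum of the agents' Rényi divergences of order $1/(1+a)$. A decentralized procedure that knows the model and the network attains this limit. When $a>0$, the centralized Bayes posterior does not.

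## 1 Introduction

In peer-to-peer federated learning, agents keep their data and exchange beliefs about a shared model. Lalitha, Wang, Kilinc, Lu, Javidi and Koushanfar [1] analyze a rule in which each agent applies Bayes' formula and then averages log beliefs with its neighbors. For a finite parameter set $\Theta$ and bounded likelihoods, they show that the belief in every wrong parameter decays at an exponential rate of at least

$$K(\Theta)=\min_{\theta\text{ wrong}}\ \sum_{j=1}^N v_jI_j(\theta).$$

Here $v_j$ is the eigenvector centrality of agent $j$, and $I_j(\theta)$ is its expected log-likelihood ratio against $\theta$. They use this formula to design networks for much larger models, and remark that finiteness is not necessary for convergence.

This raises three questions. (i) *Size of the Model:* Does the rate $K(\Theta)$ survive when $\Theta$ is infinite? (ii) *Design of the Network:* Should the most informative agent still be made as central as possible? (iii) *Optimality:* How much faster can another procedure be, if its beliefs must remain usable as statements of confidence?

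**Contributions:** We answer these questions for countable $\Theta$, bounded likelihoods, independent data and exact posterior updates.

(i) We find the exact worst-case rate of the rule for all positive priors and all strongly connected aperiodic networks (Theorem 1). In the realizable case, centrality sets both the weight and the order of a Rényi divergence.

(ii) In the realizable case, we bound the rate of every calibrated procedure, even one that sees all the data (Theorem 2). A decentralized procedure that knows the model and the network attains the worst-case bound at every level of calibration (Theorem 3). These two theorems are our main result.

(iii) We give a binary classification model in which making the only informative agent more central raises $K(\Theta)$ while driving the true rate to zero (Section 4.1).

As a by-product, we show that the sample size $\epsilon^{-2}\log|\Theta|$ in [1] has the right order, and we find its leading constant in our extremal models (Theorem 4).

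**Related Work:** For finite $\Theta$, the rate $K(\Theta)$ goes back to [2, 3]. Later rules reach $\max_jI_j$ [4] and the centralized rate $\sum_jI_j$ [5]. Recent performance comparisons and limits for finitely many hypotheses appear in [6, 7]. For countable sets, [8] assumes finitely many parameters in each Kullback–Leibler shell around the truth, which excludes our examples. The theory in [9] concerns finite-dimensional parameters.

For a single learner, Rényi bounds on tempered posteriors are well known [10, 11, 12]. So is the use of $\sum\pi(\theta)^s<\infty$ [11, 13, 14], and Theorem 1(a) adapts that argument. Bayes posteriors can converge subexponentially [15]. Grünwald and Langford [16] used infinitely many independent features to make a misspecified posterior inconsistent, and [17] quantifies this effect for two-part codes. Our extremal models follow that idea, which is also the idea of the random energy model [18].

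The calibration inequality appears in [19, 20]. The exponent in Theorem 2 is one of Csiszár's generalized cutoff rates for testing two hypotheses [21]. To our knowledge, the exact dependence on the prior and the centralities, the bound for all calibrated beliefs, and the procedure attaining it are new.

**Notation:** The Rényi divergence is $D_\beta(P\|Q)=\frac1{\beta-1}\log\int p^\beta q^{1-\beta}$, with $D_1=D_{\rm KL}$. For a nonnegative sequence we write

$$\operatorname{rate}(x_n)=\liminf_{n\to\infty}\ -\tfrac1n\log x_n .$$

This is the largest $K$ such that, for every $\epsilon>0$, eventually $x_n\le e^{-n(K-\epsilon)}$.

## 2 Problem Formulation

**The Model:** In each round, agent $j\in[N]$ draws a batch $(\mathbf X_j,\mathbf Y_j)$ of $M$ labelled inputs, with input law $\mathsf P_j$. Batches are independent across agents and i.i.d. across rounds. The agent has likelihood functions $\ell_j(y\mid\theta,x)$ for $\theta\in\Theta$.

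Let $\mathbb P$ be the true law of the data, and let $\mathbb P_\theta$ be their law when labels are generated from $\theta$. Let $P_j^\theta$ be the law of one batch of agent $j$ under $\mathbb P_\theta$. We fix a target parameter $\theta^*$ and call the model *realizable* if $\mathbb P=\mathbb P_{\theta^*}$. Put

$$z_j(\theta)=\log\frac{\ell_j(\mathbf Y_j\mid\theta^*,\mathbf X_j)}{\ell_j(\mathbf Y_j\mid\theta,\mathbf X_j)},\qquad I_j(\theta;u)=-\frac1u\log\mathbb E\,e^{-uz_j(\theta)},$$

with $I_j(\theta;0)=I_j(\theta)=\mathbb Ez_j(\theta)$. In the realizable case,

$$I_j(\theta;u)=D_{1-u}\big(P_j^{\theta^*}\,\|\,P_j^\theta\big).$$

**Definition 1.** Let $\pi$ be positive on $\Theta$ with sum at most one. Its *index* on $A\subseteq\Theta$ is

$$a(\pi,A)=\inf\Big\{s>0:\sum_{\theta\in A}\pi(\theta)^s<\infty\Big\}\in[0,1].$$

We call $\pi$ *regular* on an infinite set $A$ if $\log k/\log(1/\pi(\theta_k))$ converges, where $\theta_1,\theta_2,\dots$ lists $A$ in order of nonincreasing mass.

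Finite sets and geometric priors have index $0$. Masses proportional to $k^{-p}$ with $p>1$ give index $1/p$. Masses proportional to $1/(k\log^2(k+1))$, as in universal codes for the integers, give index $1$.

**Definition 2.** An infinite set $A\subseteq\Theta\setminus\{\theta^*\}$ is *scattered* if each agent's batch has a statistic $V_j$ given which the variables $z_j(\theta)$, $\theta\in A$, are identically distributed and pairwise independent. In that case we put

$$\tilde I_j(u)=-\frac1u\,\mathbb E\log\mathbb E\big[e^{-uz_j(\theta)}\mid V_j\big],\qquad \tilde I_j(0)=I_j(\theta),$$

for any $\theta\in A$. The set is *fully scattered* if every $V_j$ is constant. Then $\tilde I_j(u)=I_j(\theta;u)$.

Both examples below take $M=1$.

**Example 1 (Noisy Parities).** An input is $(\eta,x_1,x_2,\dots)$, where the $x_k$ are independent fair signs. Agent $j$ always has $\eta=\eta_j\in(0,\frac12]$. Under the parameter $\circ$, the label is a fair sign. The other parameters are the finite sets $S\subset\mathbb N$. Under $S$, the label is $\chi_S(x)=\prod_{k\in S}x_k$, flipped with probability $\eta$.

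If the truth is $\circ$, the signs $Y\chi_S(X)$ are fair and pairwise independent, so the parities are fully scattered. If the truth is $S^*$, the other parities are scattered, with $V_j=Y\chi_{S^*}(X)$.

**Example 2 (Hidden Frequency).** Let $X$ and $Y$ be independent and uniform on $\mathbb R/\mathbb Z$. Take $\Theta=\{0,1,2,\dots\}$, $\theta^*=0$, and

$$\ell_j(y\mid0,x)=1,\qquad \ell_j(y\mid m,x)=e^{-g_j(y-mx)}\quad(m\ge1),$$

where $g_j$ is bounded and $\int e^{-g_j}=1$. For $m\ne m'$, the pair $(Y-mX,\,Y-m'X)$ is uniform on the torus. Hence the wrong parameters are fully scattered.

Given a wrong parameter $\theta$ of any realizable model with bounded likelihood ratios, we can take $g_j$ to be the quantile function of $z_j(\theta)$. Every $z_j(m)$ then has the law of $z_j(\theta)$.

Bounded laws with $\int e^{-g_j}\neq1$ can be reproduced too. Multiply all the densities by a small constant, and give the remaining mass to an extra label that never occurs. This variant is not realizable.

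**The Communication Network:** Agent $i$ gives weight $W_{ij}$ to agent $j$, where $W$ is a stochastic matrix. Its stationary distribution $\mathbf v$ is the vector of eigenvector centralities.

### 2.1 Decentralized Learning Rule

Agent $i$ starts from a prior $q_i^{(0)}=\pi_i$. In round $n$ it performs two steps.

1. **Local update:** $\ b_i^{(n)}(\theta)\propto q_i^{(n-1)}(\theta)\,\ell_i(\mathbf Y_i^{(n)}\mid\theta,\mathbf X_i^{(n)})^{\gamma_i}$.
2. **Consensus:** $\ q_i^{(n)}(\theta)\propto\prod_j b_j^{(n)}(\theta)^{W_{ij}}$.

The rule in [1, Theorem 1] has $\gamma_i=1$. We allow any fixed $\gamma_i>0$ and write $w_j=\gamma_jv_j$. With a common prior, the choice $\gamma_j=1/v_j$ from [5] reproduces the centralized Bayes posterior up to a bounded factor.

To compare different procedures we need a constraint, since a procedure that reports a point mass on a good estimate can have infinite rate.

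**Definition 3.** A *procedure* computes a distribution $b^{(n)}$ on $\Theta$ from the first $n$ rounds of all agents' data, and possibly from independent randomness. For $\lambda>0$, it is *$\lambda$-calibrated* for the prior $\pi$ if there is a constant $\kappa$ such that

$$\mathbb P_\theta\big(b^{(n)}(\theta)\le\delta\,\pi(\theta)\big)\le\kappa\,\delta^{1/\lambda}\qquad\text{for all }\theta,\ n,\ \delta\in(0,1).$$

**Remark 1 (Calibration).** The condition says that $\{\theta:b^{(n)}(\theta)>\delta\pi(\theta)\}$ is a confidence set. Smaller $\lambda$ means more caution, and $\lambda>1$ permits overconfidence. The Bayes posterior is $1$-calibrated. With a common prior, the rule above is $\lambda$-calibrated whenever $\max_jw_j\le\lambda\le1$ (Section S.1).

## 3 Analytic Results: Rate of Convergence

The following assumptions hold throughout. They are those of [1], with "finite" replaced by "countable".

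**Assumption 1.** The matrix $W$ is irreducible and aperiodic.

**Assumption 2.** The set $\Theta$ is countable, and $I_j(\theta)\ge0$ for all $j$ and $\theta$.

**Assumption 3.** All priors are positive, and $0<\alpha<\ell_j(y\mid\theta,x)<L$ for all arguments. We put $C=M\log(L/\alpha)$.

**Theorem 1 (Rate of the rule).** *Let $A\subseteq\Theta\setminus\{\theta^*\}$ be nonempty. Put $\bar\pi=\prod_j\pi_j^{v_j}$ and $a=a(\bar\pi,A)$. The following hold almost surely for every agent $i$.*

*(a) In every model,*

$$\operatorname{rate}\Big(\frac{b_i^{(n)}(A)}{b_i^{(n)}(\theta^*)}\Big)\ \ge\ K_a(A):=\inf_{\theta\in A}\sum_jw_j\,I_j(\theta;aw_j).$$

*(b) If $A$ is scattered, then*

$$\operatorname{rate}\Big(\frac{b_i^{(n)}(A)}{b_i^{(n)}(\theta^*)}\Big)=\operatorname{rate}\Big(\max_{\theta\in A}\frac{b_i^{(n)}(\theta)}{b_i^{(n)}(\theta^*)}\Big)=\sum_jw_j\,\tilde I_j(aw_j).$$

*This equals $K_a(A)$ when $A$ is fully scattered. If $\bar\pi$ is regular on $A$, both lower limits are limits.*

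**Remark 2.** For the rule of [1] in the realizable case, the guaranteed rate is

$$\inf_{\theta\in A}\ \sum_jv_j\,D_{1-av_j}\big(P_j^{\theta^*}\|P_j^\theta\big).$$

By Example 2, this cannot be improved for any priors on an infinite set, any network, or any laws of the likelihood ratios. At $a=0$ it is the rate of [1].

For $a>0$, Jensen's inequality shows that the rate in (b) is strictly below $\sum_jw_jI_j(\theta)$, unless every $z_j(\theta)$ is a function of $V_j$. Each fixed wrong parameter is still rejected at the old rate. The loss comes from a changing sequence of parameters that fit the data by chance.

**Theorem 2 (Limit for all procedures).** *Let the model be realizable, let $A$ be scattered, and put $a=a(\pi,A)$. Every procedure that is $\lambda$-calibrated for $\pi$ satisfies, almost surely,*

$$\operatorname{rate}\Big(\max_{\theta\in A}b^{(n)}(\theta)\Big)\le\lambda\sum_j\tilde I_j\Big(\frac{a\lambda}{1+a\lambda}\Big).$$

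*If $A$ is fully scattered, the right side is $\lambda\sum_jD_{1/(1+a\lambda)}(P_j^{\theta^*}\|P_j^\theta)$ for any $\theta\in A$.*

To attain this limit, fix $a\in[0,1]$ and $\lambda>0$, and put $\beta=1/(1+a\lambda)$. The agents run the rule with a common prior $\pi$ and $\gamma_j=1/v_j$. With $H(\theta)=b_i^{(n)}(\theta)/\pi(\theta)$, agent $i$ computes

$$E_n(\theta)=\sum_{\theta'}\pi(\theta')\Big(\frac{H(\theta')}{H(\theta)}\Big)^{\beta}\rho(\theta,\theta')^{-n},\qquad \rho(\theta,\theta')=\prod_j\mathbb E_\theta\Big[\Big(\frac{dP_j^{\theta'}}{dP_j^\theta}\Big)^\beta\Big].$$

It reports the distribution

$$\hat b_i^{(n)}(\theta)\ \propto\ \pi(\theta)\,\max\{1,E_n(\theta)\}^{-\lambda}.\tag{1}$$

**Theorem 3 (The limit is attained).** *The procedure (1) is $\lambda$-calibrated for $\pi$. For every $\theta^*\in\Theta$ and every nonempty $A\subseteq\Theta\setminus\{\theta^*\}$ with $a(\pi,A)\le a$, we have $\mathbb P_{\theta^*}$-almost surely*

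$$\operatorname{rate}\big(\hat b_i^{(n)}(A)\big)\ge\inf_{\theta\in A}\ \lambda\sum_jD_{1/(1+a\lambda)}\big(P_j^{\theta^*}\|P_j^\theta\big).$$

The procedure sends no messages beyond those of the rule. It does require the centralities and the data-independent table $\rho$, which depends on all agents' likelihoods and input laws. We make no claim about its computational cost.

**Remark 3.** On a fully scattered set in a realizable model with a common prior, the rates are exactly as follows. Each divergence is between $P_j^{\theta^*}$ and $P_j^\theta$.

| Procedure | Rate | At $a=0$ | At $a=1$ |
|---|---|---|---|
| Rule of [1] | $\sum_jv_jD_{1-av_j}$ | $\sum_jv_jD_{\rm KL}$ | $\sum_jv_jD_{1-v_j}$ |
| Centralized Bayes | $\sum_jD_{1-a}$ | $\sum_jD_{\rm KL}$ | $0$ |
| Best $1$-calibrated | $\sum_jD_{1/(1+a)}$ | $\sum_jD_{\rm KL}$ | $\sum_jD_{1/2}$ |

Suppose also that $a>0$ and some agent is informative. Section S.1 verifies three further facts.

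- No log-linear rule with $\max_jw_j\le\lambda\le1$ reaches the limit for $\lambda$.
- With equal centralities, the rule of [1] is within $a^2C^2/(2N^2)$ of the limit for its own level $\lambda=1/N$.
- However large $\lambda$ is, the limit is at most $a^{-1}\sum_jD_{\rm KL}(P_j^\theta\|P_j^{\theta^*})$. Thus overconfidence buys only a bounded gain, unlike at $a=0$.

Our last result concerns the finite setting of [1].

**Theorem 4 (Sample size).** *Keep only $\theta^*$ and $m$ members of a fully scattered set, and run the rule of [1] from uniform priors. Suppose $K=\sum_jv_j\mathbb Ez_j$ and $\sigma^2=\sum_jv_j^2\operatorname{Var}z_j$ are positive. Fix $c>0$ and then a sufficiently small $\epsilon>0$, and let $n=\lfloor c\,\epsilon^{-2}\log m\rfloor$. As $m\to\infty$,*

$$\mathbb P\Big(\max_i\max_{\theta\ne\theta^*}b_i^{(n)}(\theta)<e^{-n(K-\epsilon)}\Big)\to\begin{cases}1,&c>2\sigma^2,\\0,&c<2\sigma^2.\end{cases}$$

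**Remark 4.** The spectral gap does not enter this constant. Also, the constant printed in [1] is linear in $C$, and it must in general be quadratic. To see this, take Example 1 with $\theta^*=\circ$, two agents, all weights $\frac12$ and a small noise level $\eta$. Then $2\sigma^2=\frac14\log^2\frac{1-\eta}{\eta}$, while $C=\log(2/\eta)$ is admissible.

All proofs are in the supplementary material.

## 4 Worked Examples

### 4.1 Design of the Social Interaction Matrix $W$

Take Example 1 with $\theta^*=\circ$ and a common prior of index $a>0$. By Theorem 1, the rule of [1] has rate

$$\frac1a\sum_jf_j(av_j),\qquad f_j(u)=-\log\frac{(2\eta_j)^u+(2-2\eta_j)^u}{2}.$$

Each $f_j$ is concave and vanishes at $0$ and $1$.

Let $\eta_1=0.1$ and $\eta_j=\frac12$ for $j>1$, so that only agent 1 is informative. The maximum of $f_1$ is at $u^*\approx0.458$. Raising $v_1$ therefore helps over the whole range if and only if $a\le u^*$. For $a=1$, the formulas give these values.

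| $v_1$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $K(\Theta)$ | 0.051 | 0.153 | 0.255 | 0.358 | 0.460 | 0.511 |
| True rate | 0.045 | 0.100 | 0.112 | 0.087 | 0.035 | 0 |

The best $1$-calibrated procedure has rate $2f_1(\frac12)\approx0.223$. So for $v_1\ge\frac12$, no such procedure achieves $K(\Theta)$, even with all the data.

The shortfall is not special to $\theta^*=\circ$. If the truth is a parity, then $\tilde I_j(u)=\log2-h(\eta_j)+f_j(u)/u$, where $h$ is the binary entropy. The rate against the other parities then falls below the Kullback–Leibler formula by the same amount.

### 4.2 Effect of the Number of Agents

Without realizability, the loss can prevent learning. Take the rule of [1] with equal centralities and a common prior of index $a>0$. Suppose that $|z_j(\theta)|\le B$ and $I_j(\theta)\ge I$ for all $j$ and all $\theta\ne\theta^*$, where $0<I<B$. By convexity,

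$$\mathbb Ee^{-uz_j(\theta)}\le\cosh(uB)-\tfrac IB\sinh(uB).$$

Equality holds for the law on $\{\pm B\}$ with mean $I$. At $u=a/N$, the right side is below one exactly when

$$N>N_0:=aB\Big/\log\frac{B+I}{B-I}.$$

If $N>N_0$, Theorem 1(a) shows that all agents learn $\theta^*$ exponentially fast in every such model. If $N<N_0$, Example 2 with this two-point law has a negative rate. Then $\liminf_nb_i^{(n)}(\theta^*)=0$ almost surely, although $K(\Theta)=I>0$. Here $1/N$ plays the role of the learning rate in safe Bayesian inference [22].

### 4.3 Effect of the Priors

Since $\bar\pi\le\pi_j^{v_j}$, we have $a(\bar\pi,A)\le a(\pi_j,A)/v_j$ for each $j$. One agent whose prior has index $0$ therefore restores the rate of [1] for the whole network, even if its data are uninformative.

## 5 Conclusion

For bounded likelihoods on a countable parameter set, the Kullback–Leibler rate of [1] is guaranteed in all models exactly when the pooled prior has index zero. Otherwise the worst-case rate in realizable models is a weighted sum of Rényi divergences whose orders depend on the centralities. A different way of reporting beliefs attains the best worst-case rate that calibration allows. We do not know whether the bound of Theorem 2 can be attained on sets that are scattered but not fully scattered.

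## References

[1] A. Lalitha, X. Wang, O. Kilinc, Y. Lu, T. Javidi, F. Koushanfar. Decentralized Bayesian learning over graphs. arXiv:1905.10466, 2019.

[2] A. Lalitha, T. Javidi, A. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory*, 2018.

[3] S. Shahrampour, A. Rakhlin, A. Jadbabaie. Distributed detection: finite-time analysis and impact of network topology. *IEEE Trans. Autom. Control*, 2016.

[4] A. Mitra, J. Richards, S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine resilience. *IEEE Trans. Autom. Control*, 2021.

[5] V. Bordignon, M. Kayaalp, V. Matta, A. H. Sayed. Social learning with non-Bayesian local updates. *EUSIPCO*, 2023.

[6] F. Scala, M. Carpentiero, V. Matta, A. H. Sayed. Performance evaluation of social learning. arXiv:2606.09176, 2026.

[7] M. Carpentiero, F. Scala, V. Matta, A. H. Sayed. A fundamental limit in decentralized decision-making. arXiv:2609.07479, 2026.

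[8] A. Nedić, A. Olshevsky, C. Uribe. Distributed learning with infinitely many hypotheses. arXiv:1605.02105, 2016.

[9] B. Wu, C. Uribe. Frequentist guarantees of distributed (non)-Bayesian inference. arXiv:2311.08214, 2023.

[10] S. Walker, N. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 2001.

[11] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

[12] A. Bhattacharya, D. Pati, Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 2019.

[13] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

[14] S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 2004.

[15] T. Choi, R. V. Ramamoorthi. Remarks on consistency of posterior distributions. arXiv:0805.3248, 2008.

[16] P. Grünwald, J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.

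[17] X. Zhu, N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. *COLT*, 2025.

[18] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[19] I. Waudby-Smith, A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

[20] P. Grünwald. The e-posterior. *Phil. Trans. R. Soc. A*, 2023.

[21] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inf. Theory*, 1995.

[22] P. Grünwald, T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 2017.

## Supplementary Material

### S.1 Comments on the Rule and the Rates

**The recursion.** Unrolling the rule gives

$$b_i^{(n)}(\theta)\propto p_n(\theta)\prod_{t=1}^n\prod_j\ell_j(\mathbf Y_j^{(t)}\mid\theta,\mathbf X_j^{(t)})^{\gamma_j(W^{n-t})_{ij}},\qquad p_n=\prod_j\pi_j^{(W^{n-1})_{ij}}.$$

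By Assumption 1, $(W^k)_{ij}\to v_j>0$ geometrically. Hence

$$\Gamma=C\max_i\sum_{k\ge0}\sum_j\gamma_j\,|(W^k)_{ij}-v_j|$$

is finite. For all $\theta,\theta'$ and $n$,

$$\Big|\log\frac{b_i^{(n)}(\theta)}{b_i^{(n)}(\theta')}-\log\frac{p_n(\theta)}{p_n(\theta')}+\sum_{t\le n}\sum_jw_j\big(z_j^{(t)}(\theta)-z_j^{(t)}(\theta')\big)\Big|\le\Gamma.\tag{2}$$

Put $\epsilon_n=\max_j|(W^{n-1})_{ij}/v_j-1|$, which tends to $0$. The arithmetic–geometric mean inequality and the bounds $\pi_j\le1$ give

$$\sum_\theta p_n(\theta)\le1,\qquad\sum_\theta\bar\pi(\theta)\le1,\qquad\bar\pi^{1+\epsilon_n}\le p_n\le\bar\pi^{1-\epsilon_n}.\tag{3}$$

**Continuity in the order.** For a random variable with $|\xi|\le B$, put $\Psi_s(\xi)=-s^{-1}\log\mathbb Ee^{-s\xi}$ and $\Psi_0(\xi)=\mathbb E\xi$. The function $f(s)=s\Psi_s(\xi)$ satisfies $f(0)=0$ and $-B^2\le f''\le0$. Since $\Psi_s=\int_0^1f'(rs)\,dr$,

$$|\Psi_s(\xi)-\Psi_{s'}(\xi)|\le\tfrac12B^2|s-s'|.\tag{4}$$

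**Proof of Remark 1.** Let $R_j(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ on agent $j$'s first $n$ batches. By (2) and Jensen's inequality,

$$\Big(\frac{\pi(\theta)}{b_i^{(n)}(\theta)}\Big)^{1/\lambda}\le e^{\Gamma/\lambda}\sum_{\theta'}\pi(\theta')\prod_jR_j(\theta')^{w_j/\lambda}.$$

Each product has $\mathbb P_\theta$-mean at most one, because $w_j\le\lambda$. Markov's inequality gives the claim. For the Bayes posterior, the same argument applies with $w_j=\lambda=1$ and $\Gamma=0$.

**Proof of Remark 3.** Calibration and the Borel–Cantelli lemma give $b^{(n)}(\theta^*)\ge\pi(\theta^*)n^{-2\lambda}$ eventually. So beliefs and odds have the same rate, and the table follows from Theorems 1–3.

For an informative agent, $f(u)=uI_j(\theta;u)$ is strictly concave with $f(0)=f(1)=0$. Put $u_0=a\lambda/(1+a\lambda)$ and $u=aw_j\in(0,a\lambda]$. The agent contributes $f(u)/a$ to the rate of the rule, and $(1+a\lambda)f(u_0)/a$ to the limit. Concavity gives

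$$f(u)<\frac{u}{u_0}f(u_0)\quad\text{if }u>u_0,\qquad f(u)\le\frac{1-u}{1-u_0}f(u_0)\quad\text{if }u\le u_0.$$

In both cases $f(u)<(1+a\lambda)f(u_0)$, which is the first fact.

The second fact follows from (4), since $\frac aN-\frac a{N+a}\le a^2/N^2$. For the third, concavity gives

$$(1+a\lambda)f(u_0)=\frac{f(u_0)}{1-u_0}\le-f'(1)=D_{\rm KL}(P_j^\theta\|P_j^{\theta^*}).$$

### S.2 Proof of Theorem 1

Put $\xi(\theta)=\sum_jw_jz_j(\theta)$ and $S_n(\theta)=\sum_{t\le n}\xi^{(t)}(\theta)$. Since $p_n(\theta^*)\to\bar\pi(\theta^*)>0$, equation (2) gives, uniformly in $\theta$ and $n$,

$$\frac{b_i^{(n)}(\theta)}{b_i^{(n)}(\theta^*)}=p_n(\theta)\,e^{-S_n(\theta)+O(1)}.\tag{5}$$

We use two lemmas, stated and proved at the end of this subsection.

**Part (a).** By (3), the weights $p_n$ satisfy the hypothesis of Lemma 1. Independence of the agents gives $\Psi_a(\xi(\theta))=\sum_jw_jI_j(\theta;aw_j)$. The claim follows from (5).

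**Part (b).** Let $V=(V_1,\dots,V_N)$. Put $G(V)=-a^{-1}\log\mathbb E[e^{-a\xi(\theta)}\mid V]$, or $G(V)=\mathbb E[\xi(\theta)\mid V]$ if $a=0$. This variable is bounded and does not depend on $\theta\in A$. Its mean is

$$\tilde K=\sum_jw_j\tilde I_j(aw_j).$$

We have $\Psi_a(\xi(\theta)-G(V))=0$. Apply Lemma 1 to $\xi-G(V)$, and the law of large numbers to $G(V)$. By (5), the total odds of $A$ have rate at least $\tilde K$.

For the reverse inequality, apply Lemma 2 to $\bar\pi$ with $u=a$. In its notation, $J/a+\mu=\tilde K$. By (3) and (5), almost surely, for all large $n\in\mathcal T$ some $\theta\in A$ has odds at least

$$\bar\pi(\theta_{m_n})^{1+\epsilon_n}\,e^{-n\mu-o(n)}\ge e^{-n\tilde K-o(n)}.$$

The largest odds are at most the total odds, so both rates equal $\tilde K$. In the regular case $\mathcal T$ contains all times, so both limits exist. ∎

**Lemma 1.** *Let the families $(\xi^{(t)}(\theta))_{\theta\in A}$ be i.i.d. in $t$ and uniformly bounded, with partial sums $S_n(\theta)$. Let $a\in[0,1]$. Let $p_n\ge0$ be deterministic weights with $\limsup_n\sum_Ap_n(\theta)^s<\infty$ for every $s\in(a,1]\cup\{1\}$. Then, almost surely,*

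$$\operatorname{rate}\Big(\sum_{\theta\in A}p_n(\theta)e^{-S_n(\theta)}\Big)\ge\inf_{\theta\in A}\Psi_a(\xi(\theta)).$$

*Proof.* Call the sum $Z_n$. For any such $s$, subadditivity of $x\mapsto x^s$ gives

$$\mathbb EZ_n^s\le\Big(\sum_Ap_n(\theta)^s\Big)\exp\Big(-ns\inf_A\Psi_s(\xi(\theta))\Big).$$

By Markov's inequality and Borel–Cantelli, eventually $Z_n^s\le n^2\,\mathbb EZ_n^s$. Hence $\operatorname{rate}(Z_n)\ge\inf_A\Psi_s$. If $a=1$, take $s=1$. Otherwise let $s\downarrow a$ along a sequence and use (4). ∎

For the second lemma, let $A$ be scattered and let $\xi(\theta)=\sum_jw_jz_j(\theta)$ for any positive weights. Given $u\ge0$, put

$$\Lambda(V)=-\log\mathbb E[e^{-u\xi(\theta)}\mid V].$$

Let $Q_\theta$ be the law of one round of data with density $e^{-u\xi(\theta)+\Lambda(V)}$ relative to $\mathbb P$. The statistic $V$ has the same law under $Q_\theta$ as under $\mathbb P$. Define

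$$\mu=\mathbb E_{Q_\theta}\xi(\theta),\qquad J=D_{\rm KL}(Q_\theta\|\mathbb P)=\mathbb E\Lambda(V)-u\mu.$$

Neither number depends on $\theta\in A$. Let $F_n(\theta)$ be the event $|S_n(\theta)-n\mu|\le n^{2/3}$.

**Lemma 2.** *Let $a=a(\pi,A)$, and list $A$ as $\theta_1,\theta_2,\dots$ in order of nonincreasing $\pi$. If $a=0$, take $u=0$ and read $J/a$ as $0$. There are deterministic integers $m_n=e^{nJ+o(n)}$ and a deterministic infinite set $\mathcal T$ of times such that:*

*(i) almost surely, for all large $n$, the event $F_n(\theta_k)$ occurs for some $k\le m_n$;*

*(ii) $\pi(\theta_{m_n})\ge e^{-nJ/a-o(n)}$ along $\mathcal T$.*

*If $\pi$ is regular on $A$, then $\mathcal T$ may be taken to contain all times.*

*Proof.* If $a=0$, then $Q_\theta=\mathbb P$ and $J=0$. Take $m_n=1$ and let $\mathcal T$ contain all times. Then (ii) is immediate, and (i) follows from Hoeffding's inequality and Borel–Cantelli.

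Now let $a>0$ and put $m_n=\lceil\exp(nJ+n^{3/4})\rceil$. Let $\mathcal V=(V^{(1)},\dots,V^{(n)})$. Agents and rounds are independent. So, given $\mathcal V$, the events $F_n(\theta)$ are pairwise independent with a common probability $r_n$. Changing measure gives

$$r_n\ge Q_\theta^{\otimes n}\big(F_n(\theta)\mid\mathcal V\big)\,\exp\Big(un\mu-un^{2/3}-\sum_{t\le n}\Lambda(V^{(t)})\Big).$$

By Hoeffding's inequality, both of the probabilities

$$Q_\theta^{\otimes n}\big(F_n(\theta)^c\big)\qquad\text{and}\qquad\mathbb P\Big(\sum_{t\le n}\Lambda(V^{(t)})>n\,\mathbb E\Lambda(V)+n^{2/3}\Big)$$

are summable in $n$. Recall that $\mathcal V$ has the same law under both measures. By Markov's inequality, the conditional probability in the bound on $r_n$ is at least $\frac12$ outside events of summable probability. Thus, outside $\mathcal V$-measurable events of summable probability,

$$r_n\ge\tfrac12\exp\big(-nJ-(1+u)n^{2/3}\big).$$

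By pairwise independence and Chebyshev's inequality, the conditional probability that none of $F_n(\theta_1),\dots,F_n(\theta_{m_n})$ occurs is then at most

$$\frac1{m_nr_n}\le2\exp\big(-n^{3/4}+(1+u)n^{2/3}\big).$$

This is summable, which proves (i).

For (ii), note that $\limsup_k\log k/\log(1/\pi(\theta_k))\ge a$. Otherwise we would have $\pi(\theta_k)\le k^{-1/a'}$ eventually, for some $a'\in(0,a)$, and the index would be at most $a'$. So there is a sequence of $k\to\infty$ along which

$$\log(1/\pi(\theta_k))\le(1/a+o(1))\log k.\tag{6}$$

For each such $k\ge m_1$, let $n$ be the largest integer with $m_n\le k$, and put $n$ in $\mathcal T$. Then $\pi(\theta_{m_n})\ge\pi(\theta_k)$ and $\log k<\log m_{n+1}=nJ+o(n)$. Together with (6), this gives (ii). In the regular case (6) holds along all integers, and we apply it with $k=m_n$. ∎

### S.3 Proof of Theorem 2

The idea is that some wrong parameter fits the data by chance, and calibration prevents the procedure from discounting it too heavily.

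Apply Lemma 2 with all $w_j=1$ and $u=a\lambda/(1+a\lambda)$. By realizability, $e^{S_n(\theta)}=d\mathbb P/d\mathbb P_\theta$ on the first $n$ rounds. This remains true after adjoining the procedure's independent randomness. For one round we also have

$$J+\mu=D_{\rm KL}(Q_\theta\|\mathbb P_\theta)\ge0.$$

Fix $\epsilon>0$ and put $\delta_n=e^{-n\lambda(J+\mu+\epsilon)}<1$. For every $\theta\in A$, a change of measure and calibration give

$$\begin{aligned}\mathbb P\big(F_n(\theta),\ b^{(n)}(\theta)\le\delta_n\pi(\theta)\big)&\le e^{n\mu+n^{2/3}}\,\mathbb P_\theta\big(b^{(n)}(\theta)\le\delta_n\pi(\theta)\big)\\&\le\kappa\,e^{-n(J+\epsilon)+n^{2/3}}.\end{aligned}$$

Summing over $\theta_1,\dots,\theta_{m_n}$ gives $e^{-n\epsilon+o(n)}$, which is summable in $n$. So almost surely, for large $n$, every $k\le m_n$ for which $F_n(\theta_k)$ occurs satisfies $b^{(n)}(\theta_k)>\delta_n\pi(\theta_k)$.

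By Lemma 2(i), such a $k$ exists. By Lemma 2(ii), along $\mathcal T$,

$$\max_{\theta\in A}b^{(n)}(\theta)\ge\exp\Big(-n\Big[\frac Ja+\lambda(J+\mu+\epsilon)\Big]-o(n)\Big).$$

Letting $\epsilon\downarrow0$ along a sequence bounds the rate by $J/a+\lambda(J+\mu)$.

If $a=0$, this bound is $\lambda\mu=\lambda\sum_j\tilde I_j(0)$. If $a>0$, then $1/a+\lambda=\lambda/u$, and the bound is

$$\frac\lambda u\,(J+u\mu)=\frac\lambda u\,\mathbb E\Lambda(V)=\lambda\sum_j\tilde I_j(u).\qquad∎$$

### S.4 Proof of Theorem 3

Let $c_n(\theta)=\pi(\theta)\max\{1,E_n(\theta)\}^{-\lambda}$ be the unnormalized report. Let $\mathcal L_n(\theta)$ be the likelihood of all the data up to round $n$. Here $w_j=1$ and $p_n=\pi$. By (2), the ratio $H(\theta')/H(\theta)$ is within a factor $e^\Gamma$ of $\mathcal L_n(\theta')/\mathcal L_n(\theta)$. By Assumption 3, $E_n(\theta)$ is finite.

**Normalization.** Put $\lambda'=\min\{\lambda,1\}$. Since $\beta\le1$, we have $\rho\le1$. Jensen's inequality then gives

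$$\max\{1,E_n(\theta)\}^\lambda\ge E_n(\theta)^{\lambda'}\ge\sum_{\theta'}\pi(\theta')\Big(\frac{H(\theta')}{H(\theta)}\Big)^{\beta\lambda'}.$$

Therefore

$$c_n(\theta)\le\frac{\pi(\theta)H(\theta)^{\beta\lambda'}}{\sum_{\theta'}\pi(\theta')H(\theta')^{\beta\lambda'}}.$$

So $\sum_\theta c_n(\theta)\le1$, and hence $\hat b_i^{(n)}\ge c_n$.

**Calibration.** We have $\mathbb E_\theta[(\mathcal L_n(\theta')/\mathcal L_n(\theta))^\beta]=\rho(\theta,\theta')^n$, so $\mathbb E_\theta E_n(\theta)\le e^\Gamma$. For $\delta\in(0,1)$, Markov's inequality gives

$$\mathbb P_\theta\big(\hat b_i^{(n)}(\theta)\le\delta\pi(\theta)\big)\le\mathbb P_\theta\big(E_n(\theta)\ge\delta^{-1/\lambda}\big)\le e^\Gamma\delta^{1/\lambda}.$$

**Rate.** The same moment bound and Borel–Cantelli show that eventually $c_n(\theta^*)\ge\pi(\theta^*)n^{-2\lambda}$. Since $\hat b_i^{(n)}(A)\le c_n(A)/c_n(\theta^*)$, it suffices to bound the rate of $c_n(A)$.

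Put $u=1-\beta$, and note that $u=a\lambda\beta$. A change of measure gives

$$-\log\rho(\theta,\theta^*)=u\sum_jI_j(\theta;u).$$

Keeping only the term $\theta'=\theta^*$ in $E_n(\theta)$, we obtain

$$c_n(\theta)\le\Big(\frac{e^\Gamma}{\pi(\theta^*)}\Big)^\lambda\pi(\theta)\exp\Big(-\sum_{t\le n}\xi^{(t)}(\theta)\Big),$$

where

$$\xi(\theta)=\lambda\beta\sum_jz_j(\theta)+\lambda u\sum_jI_j(\theta;u).$$

These variables are uniformly bounded, and

$$\Psi_a(\xi(\theta))=\lambda\beta\sum_jI_j(\theta;a\lambda\beta)+\lambda u\sum_jI_j(\theta;u)=\lambda\sum_jI_j(\theta;u).$$

The last expression is $\lambda\sum_jD_\beta(P_j^{\theta^*}\|P_j^\theta)$. Lemma 1 with $p_n=\pi$ completes the proof. ∎

### S.5 Proof of Theorem 4

Let $S_n(\theta)=\sum_{t\le n}\sum_jv_jz_j^{(t)}(\theta)$. By (2), every agent's odds on $\theta$ against $\theta^*$ are within a factor $e^\Gamma$ of $e^{-S_n(\theta)}$. For small $x>0$, Cramér's theorem gives

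$$\mathbb P\big(S_n(\theta)\le n(K-x)\big)=e^{-n\mathcal J(x)+o(n)},$$

where $\mathcal J(x)\sim x^2/(2\sigma^2)$ as $x\to0$. Also $\log m=n\epsilon^2/c+O(1)$.

Put $r_0=\sqrt{2\sigma^2/c}$. For fixed $r>0$ and sufficiently small $\epsilon$, the following hold with probability tending to one.

- If $r>r_0$, a union bound gives $S_n(\theta)>n(K-r\epsilon)$ for all $m$ wrong parameters.
- If $r<r_0$, pairwise independence and Chebyshev's inequality give $S_n(\theta)\le n(K-r\epsilon)$ for at least one of them.

If $c>2\sigma^2$, then $r_0<1$. The first statement with $r\in(r_0,1)$ proves the claim.

If $c<2\sigma^2$, then $r_0>1$. The first statement with $r=2r_0$ bounds the total odds by $e^\Gamma m\,e^{-n(K-2r_0\epsilon)}$, which tends to zero for small $\epsilon$. So $b_i^{(n)}(\theta^*)\ge\frac12$ with probability tending to one. The second statement with $r\in(1,r_0)$ then gives a wrong parameter with

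$$b_i^{(n)}(\theta)\ge\tfrac12e^{-\Gamma}e^{-n(K-r\epsilon)}>e^{-n(K-\epsilon)}$$

for large $n$. ∎
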